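# A Dual Network Simplex Strategy with O(n log n) Pivots from a Shortest Path Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the dual network simplex method, started from a shortest path tree, can solve every feasible uncapacitated transshipment problem on $n$ nodes in at most $3n\log_2 n$ pivots, however many arcs the network has. Our strategy looks ahead: it first computes an optimal flow, and then builds the pivot sequence backwards. We prove that both the start and some use of the costs are essential. From other dual feasible trees, every strategy may need $\Omega(n^2)$ pivots. From a shortest path tree, so may every randomized strategy that selects the leaving arc without reading the costs of arcs that have not yet been in the tree. For capacitated problems with $m$ arcs, started from a shortest path tree of infinite-capacity arcs, we obtain the tight bound $m-n+1$. It also follows that every bounded dual network polyhedron has diameter $O(n\log n)$.

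## 1 Introduction

How many pivots does the network simplex method need? For the dual method, Orlin, Plotkin and Tardos [14] used excess scaling to guide the choice of the leaving arc. On an uncapacitated network with $n$ nodes and $m$ arcs they obtained $O(nm\log n)$ pivots, and $O(n^2\log nB)$ pivots when the demands are integers bounded by $B$. With capacities their strongly polynomial bound is $O(m^2\log n)$. Since a basis has only $n-1$ arcs, these bounds are far from the obvious lower bound.

In this paper we close the gap up to a logarithmic factor for the usual initial basis, a shortest path tree. We assume that the problem is feasible, that it has no negative cycle, and that every node can be reached from the root. Under these assumptions we prove that the uncapacitated problem can be solved in at most

$$\min\{\,3(n-1)\log_2 n,\;\; m-n+1\,\}$$

dual simplex pivots. Each pivot removes an arc with strictly negative flow, and no nondegeneracy assumption is made. The sequence can be found in $O(n\log n\,(m+n\log n))$ time. The bound $m-n+1$ extends to capacitated problems when the initial tree consists of infinite-capacity arcs, and there it is tight. If the optimal flow is unique and nondegenerate, we get within a logarithmic factor of the shortest pivot sequence for the given instance.

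Our strategy computes an optimal flow before it pivots, and it decides how ties in the ratio test are broken. It therefore gives no faster way to find a minimum-cost flow. Its content is that such short pivot sequences exist and can be found efficiently. We also show that the rules in common use cannot achieve this bound. Call a strategy *blind* if it chooses the leaving arc without reading the cost of any arc that has not yet been in the tree. The largest-infeasibility rule, dual steepest edge, and the strategies of [14] are blind. We prove that every blind strategy, even a randomized one, needs an expected $n^2/16$ pivots on some assignment problem, starting from a shortest path tree. On the same networks there are other initial trees from which every strategy needs $\Omega(n^2)$ pivots.

The published bounds closest to ours are all at least quadratic in $n$. Balinski proved the Hirsch bound for dual transportation polyhedra of complete bipartite graphs, where it is quadratic and tight [2]. He also gave a quadratic pivoting strategy for the assignment problem [3]. Armstrong and Jin [1] improved the running time of [14] for capacitated networks to $O(mn(m+n\log n)\log n)$. Borgwardt, Finhold and Hemmecke [6] bounded the diameter of a general dual network polyhedron by $\min\{(n-1)m,\,n^3/6\}$. We obtain $6(n-1)\log_2 n$ whenever some node reaches all the others. This covers all bounded dual network polyhedra, also known as alcoved polytopes of type A [11] or polytropes [9], which can have $n(n-1)$ facets. Thus quadratic diameter requires unboundedness. On the primal side, Orlin [13] found a polynomial pivoting strategy, and Borgwardt, De Loera and Finhold [5] proved the Hirsch bound for network flow polytopes.

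The proof runs the simplex method in reverse. We start at an optimal tree and raise the prices of subtrees until we reach the shortest path tree. A pseudoflow with non-negative excesses certifies that each step, read in the opposite direction, is a legal pivot. The number of steps is governed by the number of tree arcs entering a node at the moment its price becomes final. We keep all but $n-1$ of these arcs to at most two per node. Whenever a third arrives, we expel the one that carries the smaller subtree, and such a cascade dies out within $\log_2 n$ steps.

Several ingredients come from earlier work. The use of non-negative excesses to certify pivots, and the argument that a deleted arc cannot return, are adapted from [14]; the latter also appears in [6]. Our optimal tree is strongly feasible in the sense of Cunningham [8]. Bounding degrees by cascades of local changes is familiar from dynamic graph orientation [7]. Kaibel and Kukharenko [10] build extensions of polytopes in which one vertex is close to all others, and Black and Steiner [4] find the corresponding paths from a known optimum; we work in the given polyhedron. The networks in our lower bounds are variants of Balinski's example [2].

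Two questions remain open here. One is whether the factor $\log n$ can be removed. The other is whether nearly linearly many pivots, as a function of $m$, suffice from an arbitrary dual feasible tree.

Section 2 fixes terminology and explains how to reverse a pivot. Section 3 introduces the basic backward step and proves the bound $m-n+1$. Section 4 proves the $O(n\log n)$ bound and derives its consequences. Section 5 contains the quadratic lower bounds.

## 2 Preliminaries

An instance consists of a directed graph $G=(V,E)$ with $n\ge 2$ nodes and $m$ arcs, costs $c:E\to\mathbf R$, and demands $b:V\to\mathbf R$ that sum to zero. Parallel and opposite arcs are allowed. In running time bounds we assume $m=O(n^2)$. Capacities are infinite unless stated otherwise. For $S\subseteq V$ we write $b(S)=\sum_{v\in S}b(v)$, and similarly for other node functions.

A *pseudoflow* is a function $f:E\to\mathbf R_{\ge0}$. The *excess* $e_f(v)$ is the flow into $v$, minus the flow out of $v$, minus $b(v)$. A *transshipment* is a pseudoflow with all excesses zero, and we seek one of minimum cost. An instance is *rooted* at $r\in V$ if it has a transshipment, it has no directed cycle of negative cost, and every node can be reached from $r$.

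Given prices $p:V\to\mathbf R$, the *reduced cost* of an arc is $c_p(v,w)=c(v,w)+p(v)-p(w)$. Let $T$ be a spanning tree of the underlying undirected graph. Its prices $p^T$ are defined by $p^T(r)=0$ and the requirement that all tree arcs have reduced cost zero. Deleting an arc $a$ from $T$ leaves a *tail side* and a *head side*. The *basic flow* $f^T$ is zero outside $T$, and $f^T(a)$ is the total demand of the head side of $a$. The tree is *dual feasible* if all reduced costs under $p^T$ are non-negative. It is *optimal* if in addition $f^T\ge0$, in which case $f^T$ is a minimum-cost transshipment.

We use the following result as a subroutine.

**Theorem 2.1** (Orlin [12]) *An optimal transshipment and optimal prices can be computed in $O(n\log n\,(m+n\log n))$ time without capacities, and in $O(m\log n\,(m+n\log n))$ time with capacities.*

Let $T$ be dual feasible, let $a\in T$, and let $S$ be the tail side of $a$. An *exchange* on $a$ replaces $a$ by an arc $a'$ of minimum reduced cost among the arcs entering $S$. If this minimum is $\delta$, the prices in $S$ rise by $\delta$ relative to the other prices. An arc entering $S$ is a valid choice for $a'$ exactly when $T-a+a'$ is dual feasible. A *pivot* of the dual network simplex method is an exchange on an arc with $f^T(a)<0$.

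**Lemma 2.2** *Suppose that an exchange on $a$ turns $T$ into $T'=T-a+a'$. Then an exchange on $a'$ turns $T'$ into $T$, and $f^{T'}(a')=-f^T(a)$. In particular, if $f^T(a)>0$, then the step from $T'$ to $T$ is a pivot.*

*Proof:* The tail side of $a'$ in $T'$ is $V\setminus S$. The arc $a$ enters this set, and $T'-a'+a=T$ is dual feasible, so $a$ is a valid entering arc. Also $f^T(a)=b(V\setminus S)=-b(S)$ and $f^{T'}(a')=b(S)$. ∎

We regard every tree as hanging from $r$, and write $T_v$ for the node set of the subtree at $v$. A tree arc is *downward* if it points away from $r$, and *upward* otherwise. The tail side of an upward arc $(v,w)$ is $T_v$. A *shortest path tree* is a dual feasible tree all of whose arcs are downward. Its prices are the distances from $r$. We denote the given initial shortest path tree by $T^0$.

The reachability assumption can always be arranged. Given any prices $p$ with non-negative reduced costs, add a new root $r$ of demand zero, with an arc $(r,v)$ of cost $p(v)$ to every node. No transshipment uses the new arcs, and they form a shortest path tree.

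In the proofs of Theorems 3.4 and 4.3 we may assume that $T^0$ is the only shortest path tree. To achieve this, add a small $\epsilon>0$ to the cost of every arc outside $T^0$. For small enough $\epsilon$, every tree that is dual feasible for the new costs is dual feasible for the old ones. Basic flows do not depend on costs. Hence a pivot sequence that ends in an optimal tree for the new costs is also such a sequence for the old costs.

In computations $\epsilon$ is kept symbolic. An optimal flow for the new costs is found by applying Theorem 2.1 twice: first to $c$, and then to the arcs of zero reduced cost, with the coefficient of $\epsilon$ as the cost.

## 3 A simple backward strategy

By Lemma 2.2 it suffices to go from an optimal tree to $T^0$ by exchanges on arcs with positive basic flow. In this section we describe a supply of such exchanges. Throughout, the instance is rooted at $r$.

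We maintain a tree $T$ and a pseudoflow $f$. A node is *settled* if the tree path to it from $r$ consists of downward arcs. An arc is *empty* if $f$ is zero on it, and *loaded* otherwise. A walk in $T$ is *open* if it traverses no empty arc against its direction. If there is an open walk from one node to another, then the tree path between them is open as well. A node is *supplied* if an open path, possibly of length zero, leads to it from a node with positive excess.

The pair $(T,f)$ will satisfy the following conditions.

**Q1.** $T$ is dual feasible.

**Q2.** Every arc outside $T$ is empty.

**Q3.** Every unsettled node has non-negative excess.

**Q4.** The tail of every empty upward arc is supplied.

We shall use two facts repeatedly. If $(v,w)$ is upward, then no node of $T_v$ is settled. If $(v,w)$ is also empty, then every open path ending at $v$ lies inside $T_v$.

**Lemma 3.1** *If $(T,f)$ satisfies Q1–Q4, then every upward arc has positive basic flow.*

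*Proof:* Let $a=(v,w)$ be upward. By Q2 it is the only arc that can carry flow between $T_v$ and the other nodes, so

$$f^T(a)=f(a)+e_f(T_v).$$

By Q3, all excesses in $T_v$ are non-negative. If $f(a)=0$, then Q4 shows that one of them is positive. ∎

**Lemma 3.2** *There is an optimal tree $T$ in which every arc with zero basic flow is downward. The pair $(T,f^T)$ satisfies Q1–Q4. Given an optimal transshipment, such a tree can be found in $O(nm)$ time.*

*Proof:* By cancelling cycles in the support, we obtain an optimal transshipment $f$ whose loaded arcs form a forest. The residual graph consists of $E$ and the reversals of the loaded arcs, with negated costs. It has no negative cycle. Let $p$ give the distances from $r$ in this graph. Then $c_p\ge0$ on $E$, with equality on the loaded arcs.

Grow a tree, starting with the component of the forest that contains $r$. While the tree misses a node, a shortest residual path to that node leaves the tree along an arc of reduced cost zero. The nodes reached so far form a union of components, so this is an empty arc of $E$. Add it, together with the component of its head.

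The resulting tree is dual feasible and contains all loaded arcs, so $f=f^T$. Its empty arcs are downward. Thus Q1–Q3 hold and Q4 is vacuous. The cycle cancelling, the distance computation and the growth each take $O(nm)$ time. ∎

### 3.1 The procedure LIFT

Our only operation is the procedure LIFT of Figure 1. Since $r\notin T_v$ and every node is reachable from $r$, some arc enters $T_v$, so the exchange is always possible.

```
procedure LIFT(a);

    Requires: a = (v,w) is an upward arc of T, and either
        (i)  w is settled, or
        (ii) a is empty and a second empty upward arc enters w.

    f(a) ← 0;
    let (x,y) be an arc of minimum reduced cost entering T_v;
    T ← T − a + (x,y);
    return y;
end.
```

*Figure 1: The backward step.*

**Lemma 3.3** *Suppose that $(T,f)$ satisfies Q1–Q4 and that LIFT is applied to $a=(v,w)$. Then the reverse of the exchange is a pivot, and the new pair satisfies Q1–Q4. The entering arc is empty and downward, and its head was unsettled before the call. Settled nodes stay settled and keep their tree paths from $r$.*

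*Proof:* The reverse step is a pivot by Lemmas 3.1 and 2.2. Let $S=T_v$ and let $T'$ be the new tree. The set $S$ contains no settled node, and nodes outside $S$ keep their paths from $r$. The entering arc goes from outside $S$ into $S$, so it is downward, and it is empty by Q2.

Properties Q1 and Q2 are clearly preserved. Excesses change only if $a$ was loaded. In that case (i) holds, the excess of $v$ increases, and the only decrease is at the settled node $w$. So Q3 is preserved, and no previously unsettled node loses excess.

It remains to prove Q4. We first claim that, once $f(a)$ is set to zero, every node of $S$ is supplied by a path inside $S$. This holds for $v$: if $a$ was loaded, then $v$ now has positive excess, and otherwise Q4 applies to $a$. Suppose that it holds for a node of $S$, and let $z$ be a child of this node in $T$. If the arc joining them is loaded or downward, we extend the open path along it. Otherwise it is an empty upward arc with tail $z$, and Q4 gives a path inside $T_z$. The claim follows by induction. Paths inside $S$ are present in $T'$, so Q4 holds for all arcs with tail in $S$.

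Now let $(i,j)$ be an empty upward arc of $T'$ with $i\notin S$. It is not the entering arc, so it was empty and upward in $T$. Hence $T$ has an open path $P$ inside $T_i$, from a node of positive excess to $i$. If $P$ avoids $S$, it still supplies $i$.

Otherwise $P$ starts in $S$ and passes through $a$. Then $w\in T_i$, so $w$ is unsettled and (ii) holds. Let $(v',w)$ be the second empty upward arc. The node $v'$ is supplied by a path inside $T_{v'}$, which is disjoint from $S$. Follow this path, then $(v',w)$, and then $P$ from $w$ to $i$. This is an open walk in $T'$, so $i$ is supplied. ∎

### 3.2 A bound of m − n + 1 pivots

As long as some node is unsettled, some tree arc joins a settled node to an unsettled child. This arc is upward, so LIFT applies to it under condition (i). When all nodes are settled, $T$ is a shortest path tree, and therefore $T=T^0$.

**Theorem 3.4** *Starting from any shortest path tree of a rooted uncapacitated instance, the dual network simplex method can reach an optimal tree in at most $m-n+1$ pivots.*

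*Proof:* Start with the pair of Lemma 3.2, and apply LIFT under condition (i) until all nodes are settled. A deleted arc has a settled head, and its head stays settled. An entering arc has an unsettled head. So no deleted arc returns, and the deleted arcs are distinct arcs outside the final tree $T^0$. There are $m-n+1$ arcs outside $T^0$. By Lemma 3.3, the reversed sequence consists of pivots. ∎

Now allow finite capacities $u$. We use the standard reduction, as in [14]. An arc $a=(v,w)$ of finite capacity is replaced by a node $x_a$ of demand $u(a)$, an arc $(v,x_a)$ of cost $c(a)$, and an arc $(w,x_a)$ of cost zero. The demand of $w$ is lowered by $u(a)$. The two new arcs carry the flow on $a$ and its slack, so the two problems have the same bases and the same pivots.

Suppose that the infinite-capacity arcs contain no negative cycle and reach every node from $r$. The artificial root of Section 2 provides such reachability. A *shortest path basis* consists of a shortest path tree of the infinite-capacity arcs, with every finite-capacity arc set to a bound that agrees with the sign of its reduced cost. The nodes $x_a$ have no outgoing arcs, so these bases are exactly the shortest path trees of the reduced network.

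**Corollary 3.5** *A feasible capacitated instance can be solved from any shortest path basis in at most $m-n+1$ dual simplex pivots. They can be found in $O(m\log n\,(m+n\log n))$ time. The bound on the number of pivots is tight.*

*Proof:* The reduction adds equally many nodes and arcs, so Theorem 3.4 gives the bound. The reduced network has size $O(m)$. Hence Lemma 3.2 and the $O(m)$ calls to LIFT take $O(m^2)$ time, which is dominated by the two applications of Theorem 2.1 to the capacitated problem.

For tightness, take the path $1\to2\to\dots\to n$ with cost zero and infinite capacity, rooted at node 1. Add any $m-n+1$ arcs $(j,i)$ with $j>i$, each of cost one and capacity one. Choose the demands so that saturating these arcs, with no flow on the path, is a transshipment. The demand of each set $\{1,\dots,i\}$ then equals the capacity entering it, so every transshipment saturates all the added arcs. They all start nonbasic at zero, so each must enter the basis at least once. ∎

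## 4 A strategy with O(n log n) pivots

The strategy of Section 3 may let many arcs accumulate at a node before that node settles. Each of them must then be lifted, and their replacements may accumulate at the next node. In this section we use condition (ii) of LIFT to prevent this.

### 4.1 Keeping the in-degrees small

Define the *degree* of a node to be the number of empty tree arcs entering it. An arc does not change between empty and loaded while it is in the tree. So a call to LIFT raises the degree of the returned node by one, and raises no other degree.

The procedure BALANCED-SWEEP is given in Figure 2. We call an iteration of its outer loop a *round*. Between rounds it maintains one more property.

**Q5.** Every unsettled node has degree at most two.

```
procedure BALANCED-SWEEP;

    let (T,f) be the pair given by Lemma 3.2;
    while some node is unsettled do begin
        choose an upward arc a whose head is settled;
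        y ← LIFT(a);
        while y is unsettled and has degree three do begin
            let (v,y) and (v',y) be the empty upward arcs
                entering y, named so that |T_v| ≤ |T_v'|;
            y ← LIFT((v,y));
        end;
    end;
    output the sequence of trees in reverse order;
end.
```

*Figure 2: The procedure BALANCED-SWEEP.*

**Lemma 4.1** *Every call to LIFT in BALANCED-SWEEP meets its requirement. Property Q5 holds between rounds, and each round makes at most $\log_2 n$ calls.*

*Proof:* Initially all empty tree arcs are downward, so every degree is at most one. The first call of a round satisfies (i).

We claim that after each call, the returned node $y$ has degree at most three, and every other unsettled node has degree at most two. After the first call this follows from Q5. Suppose that $y$ is unsettled and has degree three. The arc that has just entered joins $y$ to its parent. The other two empty arcs entering $y$ therefore come from children of $y$, and are upward. So the next call satisfies (ii). It brings the degree of $y$ back to two and raises the degree of the node it returns by one. This proves the claim, and shows that Q5 holds when the round ends.

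Let $S_1,S_2,\dots,S_j$ be the subtrees lifted in one round. After $S_i$ is lifted, it is the subtree of the returned node $y$. The set $S_{i+1}$ is the smaller of two disjoint subsets of $S_i\setminus\{y\}$. Hence

$$|S_{i+1}|+1\le \tfrac12\,(|S_i|+1).$$

Since $|S_1|+1\le n$ and $|S_j|+1\ge2$, we get $2^j\le n$. ∎

**Lemma 4.2** *BALANCED-SWEEP performs at most $3(n-1)$ rounds.*

*Proof:* Each round begins by deleting an upward arc with a settled head. At most $n-1$ of these arcs are loaded, since the initial tree has at most $n-1$ loaded arcs and flow is never increased.

We count the empty ones by their head $w$. Once $w$ is settled, its parent arc is fixed, and no new tree arc enters $w$. It is therefore enough to count the empty upward arcs entering $w$ at the moment it settles. If $w$ is settled initially, as $r$ is, there are none.

Otherwise $w$ settles during a call that lifts a subtree containing $w$. Just before this call, $w$ has degree at most two. Indeed, the only unsettled node that can have degree three is the current node $y$, and $y$ is not in the subtree being lifted. The call adds only a downward arc. So at most two empty upward arcs enter $w$ when it settles, for a total of at most $2(n-1)$. ∎

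**Theorem 4.3** *Starting from any shortest path tree of a rooted uncapacitated instance, the dual network simplex method can reach an optimal tree in at most $3(n-1)\log_2 n$ pivots. Such a sequence can be computed in $O(n\log n\,(m+n\log n))$ time.*

*Proof:* By Lemmas 4.1 and 4.2, BALANCED-SWEEP stops after at most $3(n-1)\log_2 n$ calls to LIFT. It starts at an optimal tree and stops when all nodes are settled, that is, at $T^0$. By Lemma 3.3, its output is a sequence of pivots.

A call to LIFT takes $O(m)$ time, including the recomputation of prices, subtree sizes, degrees and settled nodes. The sweep thus takes $O(nm\log n)$ time. Adding the times in Theorem 2.1 and Lemma 3.2 gives the stated bound. ∎

### 4.2 Consequences

The bound improves when the initial tree is already partly correct.

**Corollary 4.4** *Suppose that a rooted uncapacitated instance has a unique optimal transshipment $f^*$, and that $f^*$ vanishes on exactly $\rho$ arcs of the shortest path tree $T^0$. Then $3\rho\log_2(\rho+1)$ pivots suffice from $T^0$. If $f^*$ is positive on $n-1$ arcs, then every strategy needs at least $\rho$ pivots.*

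*Proof:* Let $K$ be the set of arcs of $T^0$ on which $f^*$ is positive. If $\rho=0$, then $K=T^0$. The support of a unique optimum is a forest, so $T^0$ is optimal.

Assume that $\rho\ge1$. Replace the costs by the reduced costs of $T^0$, contract $K$, add up the demands of merged nodes, and delete loops. The result is a rooted instance on $\rho+1$ nodes, in which $T^0\setminus K$ is a shortest path tree. Its dual feasible trees correspond to the dual feasible trees of $G$ that contain $K$, and its pivots are pivots in $G$. By Theorem 4.3, after at most $3\rho\log_2(\rho+1)$ pivots we reach a dual feasible tree whose basic flow $g$ is non-negative outside $K$.

The cost of $g$ equals the dual objective value of this tree, so it is at most the cost of $f^*$. Since $f^*$ is positive on $K$, the flow $(1-\lambda)f^*+\lambda g$ is a transshipment for small $\lambda>0$. It is optimal, so uniqueness gives $g=f^*$.

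If $f^*$ is positive on $n-1$ arcs, these arcs form the only optimal tree. Each of the $\rho$ arcs of $T^0$ outside that tree must then leave. ∎

Through the reduction of Section 3.2, the corollary also applies to a capacitated instance with a unique optimum, started from a shortest path basis. There $\rho\le n-1+k$, where $k$ is the number of arcs that start at one bound and end at the other.

Next consider the *dual network polyhedron*

$$P=\{\,p\in\mathbf R^V:\ p(r)=0,\ \ p(w)-p(v)\le c(v,w)\ \text{ for all }(v,w)\in E\,\}.$$

**Corollary 4.5** *Suppose that $P$ is non-empty and every node can be reached from $r$. Then the graph of $P$ has diameter at most*

$$2\min\{\,3(n-1)\log_2 n,\ m-n+1\,\}.$$

*In particular, this bound holds whenever $P$ is non-empty and bounded.*

*Proof:* Let $p$ be a vertex of $P$, and let $T$ be a dual feasible tree with $p^T=p$. Choose the demands so that $f^T$ is one on every arc of $T$. The instance is rooted, and by complementary slackness $p$ is its only optimal price vector in $P$. Theorems 3.4 and 4.3 give a pivot sequence from $T^0$ to a tree with prices $p$.

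A pivot keeps $n-2$ independent constraints tight, so it either stays at a vertex of $P$ or follows an edge. Thus every vertex is within distance $\min\{3(n-1)\log_2 n,\,m-n+1\}$ of the vertex $p^{T^0}$.

Finally, if some nodes cannot be reached from $r$, their prices can be raised together without limit, and $P$ is unbounded. ∎

The cube is a dual network polyhedron of diameter $n-1$, so the corollary is tight up to a factor $O(\log n)$.

## 5 Lower bounds

In this section we show that Theorem 4.3 fails for arbitrary initial trees, and that it fails for blind strategies. Both results use one family of assignment problems.

Fix $k\ge1$. The network has a root $r$, *rows* $s_1,\dots,s_k$ of demand $-1$, and *columns* $t_1,\dots,t_k$ of demand $1$, so $n=2k+1$. A bijection $\pi$ gives each row a *rank* in $\{1,\dots,k\}$. We treat $r$ as a further row, of rank $0$ and demand $0$. There is an arc $(s,t_j)$ of cost $-\pi(s)\,j$ from every row to every column. There is also an arc $(r,s)$ of cost $k^2+1$ for every row $s\ne r$.

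This instance is rooted. Its only shortest path tree is the star at $r$, for every $\pi$. No transshipment uses an arc out of $r$. By the rearrangement inequality, the unique optimum sends one unit from each row $s\neq r$ to $t_{\pi(s)}$.

Consider a dual feasible tree with prices $p$. The arcs out of $r$ give $p(t_j)\le0$. If $s\ne r$ and $(s,t_j)$ is in the tree, then $p(s)\le k^2$, so $(r,s)$ is not in the tree. Hence each row $s\ne r$ is either *idle*, meaning a leaf attached by $(r,s)$, or *active*, meaning adjacent only to columns. We count $r$ as active.

If $\pi(s)<\pi(s')$ and $j<j'$, the tree cannot contain both $(s,t_{j'})$ and $(s',t_j)$. Otherwise we would have

$$c_p(s,t_j)+c_p(s',t_{j'})=-(\pi(s')-\pi(s))(j'-j)<0.$$

Arrange the active rows by rank, and view the tree arcs between rows and columns as cells of a grid. These cells form a chain. Since they span all active rows and all columns, they form a *staircase* from one corner of the grid to the opposite one.

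For an active row $s$, let $\ell(s)$ be the index of the first column adjacent to $s$, and let $h(s)$ be the number of active rows of rank at least $\pi(s)$. Let $s^-$ and $s^+$ be the previous and next active rows, and put $\ell(s^+)=k$ if $s$ is the last one. Then $s$ is adjacent to the columns with indices $\ell(s),\dots,\ell(s^+)$. In an optimal tree all rows are active, and $\ell(s)\le\pi(s)$ for every $s\neq r$.

**Lemma 5.1** *Every pivot is of one of two kinds.*

*(a) An idle row $s$ becomes active with $\ell(s)=\ell(s^+)$, and no other value of $\ell$ changes.*

*(b) The active rows stay the same, and a single value $\ell(s)$ changes by one. If it decreases, its new value is at least $k+1-h(s)$.*

*In both cases the new tree is determined by the old tree, the leaving arc, and the ranks of the rows that are active after the pivot.*

*Proof:* If $(r,s)$ leaves for an idle row $s$, then an arc out of $s$ enters and $s$ remains a leaf. The staircase shape forces $\ell(s)=\ell(s^+)$, which gives (a).

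Suppose that some other arc leaves. By Lemma 2.2, the entering arc has positive basic flow after the pivot. It cannot be an arc $(r,s)$ into a row, since that row would be idle and the flow would be $-1$. So the active rows are unchanged, and the two staircases differ in one cell.

A staircase has one cell on each antidiagonal. Hence, for some $s$ and $j$, the pivot replaces $(s^-,t_j)$ by $(s,t_{j-1})$ or conversely, and both trees contain $(s^-,t_{j-1})$ and $(s,t_j)$. This determines the entering arc from the leaving arc.

If $(s^-,t_j)$ leaves, then $\ell(s)$ drops from $j$ to $j-1$. The head side of the leaving arc consists of $t_j,\dots,t_k$ and $h(s)$ rows. Its basic flow $k-j+1-h(s)$ is negative, so $j-1\ge k+1-h(s)$. In the converse case $\ell(s)$ increases by one. ∎

**Theorem 5.2** *For every odd $n\geq 3$ there is a rooted uncapacitated instance on $n$ nodes with a dual feasible tree from which every strategy needs at least $(n-1)(n-3)/8$ pivots.*

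*Proof:* Join $r$ to every column, and join every other row to $t_k$. The prices are $p(t_j)=0$ and $p(s)=\pi(s)k$, so this tree is dual feasible. All rows are active, and $\ell(s)=k$ for $s\ne r$. By Lemma 5.1, reaching an optimal tree takes at least $\sum_{s\ne r}(k-\pi(s))=k(k-1)/2$ pivots. ∎

Formally, a *blind* strategy chooses the leaving arc as a function of the graph, the demands, the trees visited so far, the costs of the arcs in those trees, and its own random bits. The ratio test is carried out for it.

**Theorem 5.3** *For every blind strategy and every odd $n\ge3$, there is a rooted uncapacitated instance on $n$ nodes, with demands in $\{-1,0,1\}$, on which the strategy makes at least $n^2/16$ pivots in expectation from the shortest path tree.*

*Proof:* We first show that $\ell(s)\ge k+1-h(s)$ holds at all times for every active row $s\ne r$. When $s$ is activated, either $\ell(s)=k$ and $h(s)=1$, or

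$$\ell(s)=\ell(s^+)\ge k+1-h(s^+)>k+1-h(s).$$

Afterwards $h(s)$ never decreases, and pivots of kind (b) preserve the inequality.

Let $h_0(s)$ be the value of $h(s)$ just after $s$ is activated. At the end $\ell(s)\le\pi(s)$. So the number of pivots that decrease $\ell(s)$ is at least

$$k+1-h_0(s)-\pi(s)=(k-\pi(s))-(h_0(s)-1).$$

The right-hand side is the number of rows of higher rank that are activated after $s$. The total number of pivots is therefore at least $k$ plus the number of pairs of rows that are activated in increasing order of rank.

Now choose $\pi$ uniformly at random. We may assume that the strategy terminates with probability one. By Lemma 5.1, everything it has seen at any time is determined by its random bits and the ranks of the active rows. Given this information, the next row it activates has a rank uniformly distributed among the unused ranks. So the ranks, listed in order of activation, form a uniformly random permutation. The expected number of pivots is at least

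$$k+\frac{k(k-1)}{4}=\frac{(n-1)(n+5)}{16}\ \ge\ \frac{n^2}{16},$$

and some fixed $\pi$ attains this expectation. ∎

On these instances every strategy, blind or not, must activate all $k$ rows. Hence the pivot bound of Theorem 4.3 is optimal up to a factor $O(\log n)$.
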